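\documentclass[aps,pra,onecolumn,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{protocol}{Protocol}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\mse}{\varepsilon^{*}_{\mathrm{MSE}}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}
\title{The precision limit for nonlinear averages in quantum sensor networks, with and without differential privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In a fixed sensing time, $n$ entangled qubit sensors can estimate the mean of $n$ fields with mean-squared error $O(1/n^2)$, and they can do so with differential privacy when a constant fraction of the nodes is honest. Many statistics of interest, beginning with the variance, are not linear. In this work, we treat every average $\frac1n\sum_i g(\theta_i)$ of a continuous function of fields $\theta_i\in[-1,1]$. We bound the optimal worst-case error, over all protocols with arbitrary entanglement and control, from above and below in terms of the best polynomial approximations of $g$. At fixed sensing time, the bounds give three sharp statements. Heisenberg scaling $O(1/n^2)$ is possible if and only if $g$ is affine. For a polynomial of degree $d\geq1$, the optimal mean-squared error is $\Theta(n^{-2}(\ln n/\ln\ln n)^{2d-2})$. For any nonconstant $g$, the optimal exponent of $1/n$ is $\min\{2,2/\rho\}$, where $\rho$ is the order of $g$ as an entire function and $\rho=\infty$ if $g$ is not entire. Unentangled sensors have exponent $\min\{1,2/\rho\}$, so entanglement improves the exponent exactly when $\rho<2$. A single protocol, independent of $g$, attains all of the optimal rates just listed. Given ideal local control, pairwise secret keys, and a constant fraction of honest nodes, it is $(\varepsilon,n^{-8})$-differentially private for any chosen constant $0<\varepsilon\leq1$, even if the source of entanglement is malicious.
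\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}
A quantum sensor network measures a function of parameters $\bth=(\theta_1,\ldots,\theta_n)$, each of which couples to its own sensor~\cite{eldredge2018,proctor2018}. The standard example is the mean. If every sensor is a qubit and the sensing time $t$ is fixed, then unentangled sensors reach mean-squared error of order $1/n$, the \emph{standard quantum limit}. Entangled sensors reach order $1/n^2$, the \emph{Heisenberg limit}.

Spencer, Shi, Khabiboulline, Alagic, and Gorshkov~\cite{spencer2026} asked whether this gain survives when the parameters are sensitive data. They call a protocol optimal if it has Heisenberg scaling in $n$, needs no trusted curator, and is differentially private~\cite{dwork2006} with a constant budget. They meet these criteria for the mean, assuming a constant fraction of honest nodes and verified GHZ states, and they leave nonlinear functions open. The question matters for their applications. A medical or geological survey will also want the spread of the readings, their mean magnitude, or the mean of a risk score. These are built from \emph{nonlinear averages}
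\begin{equation}
q_g(\bth)=\frac1n\sum_{i=1}^n g(\theta_i).
\end{equation}

Earlier work suggests that nonlinearity should be harmless. Qian \emph{et al.}~\cite{qian2019} showed that an analytic function $q$ can be estimated with the optimal asymptotic mean-squared error $\max_i(\partial_iq)^2/t^2$, by first locating $\bth$ roughly and then measuring the linearization of $q$. Recent work on estimating several functions also handles nonlinearity by linearizing~\cite{multifunction2026}. For $q_g$, this expression is of order $1/(nt)^2$. However, it is derived for $t\to\infty$ at fixed $n$. The criteria of Ref.~\cite{spencer2026} concern $n\to\infty$ at fixed $t$. To our knowledge, the optimal precision in that regime was unknown even without privacy.

We show that the two limits behave very differently. At fixed $t$, no continuous $g$ other than an affine one admits Heisenberg scaling. Polynomials miss it by a power of $\ln n/\ln\ln n$, which we determine. For a general $g$, the exponent of $n$ is set by the growth of $g$ in the complex plane. For example, the mean of $\cos\theta_i$ has the Heisenberg exponent, and the mean of $e^{-\theta_i^2}$ has only the standard exponent. The mean of $\tanh\theta_i$ cannot be estimated at any polynomial rate. With an honest fraction, differential privacy changes none of these rates.

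The lower bound has two steps. We first show that any accurate protocol, however it entangles its sensors, yields a band-limited function of \emph{one} field that equals $e^{ipg}$ to within $1/n$, where $1/p$ is of the order of the error in $\sum_ig(\theta_i)$. We then show that a band-limited function whose modulus is so nearly constant has no zeros in a large disc, which forces its phase to be close to a polynomial of low degree. For the upper bound, each node uses a pulse sequence to write a polynomial phase onto its share of a GHZ-type state. The network then reads out many moments of the fields at once.

Several of our ingredients have earlier origins. Polynomial approximation governs the classical estimation of nonsmooth functionals in Gaussian noise~\cite{lepski1999}, and Cai and Low~\cite{cai2011} found the rate $(\ln\ln n/\ln n)^2$ for the mean of $|\theta_i|$ in that setting. Band limitation underlies the polynomial method~\cite{beals2001} and the $\pi$-corrected Heisenberg limit~\cite{gorecki2020}. Our phase gate uses standard tools of quantum signal processing~\cite{berry2014,gilyen2019,motlagh2024}, and algorithmic control has been applied to other sensing tasks~\cite{sinanan2024,allen2025,kannan2026}. Our unentangled protocol uses dark outcomes to estimate moments, as in quantum superresolution~\cite{tsang2017,zhou2019,gefen2019}. The masks and noise shares that give privacy are those of \'Acs and Castelluccia~\cite{acs2011}; see Ref.~\cite{pereira2026} for pairwise secrets in sensor networks. Our contributions are the lower bound for arbitrary entangled protocols, a private protocol that meets it, and the resulting classification.

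The article proceeds as follows. We state our results in the remainder of this section and fix the model in Sec.~\ref{sec:prelims}. In Sec.~\ref{sec:central}, we prove the lower bound for a centralized network with no privacy requirement. In Sec.~\ref{sec:decentral}, we construct the private protocol for a decentralized network. We derive the scaling laws in Sec.~\ref{sec:scaling} and conclude in Sec.~\ref{sec:discussion}. Appendix~\ref{app:unentangled} treats unentangled sensors.

\subsection{Main result}
Throughout, $g:[-1,1]\to\RR$ is continuous, and a protocol is any procedure allowed by the model of Sec.~\ref{subsec:network}.

\begin{definition}[Optimal error and exponent]\label{def:error}
The optimal mean-squared error is
\begin{equation}
\mse(g;n,t)=\inf_{\text{protocols}}\ \sup_{\bth\in[-1,1]^n}\EE\big[(Q-q_g(\bth))^2\big],
\end{equation}
where $Q$ is the estimate. For fixed $t$, the \emph{exponent} of $g$ is $\alpha(g)=\liminf_{n\to\infty}\ln(1/\mse)/\ln n$. Restricting to unentangled protocols defines $\alpha_{\mathrm{unent}}(g)$.
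\end{definition}

Let $E_k(g)$ be the distance, in the supremum norm on $[-1,1]$, from $g$ to the polynomials of degree at most $k$. Let $R=R(n,t)>1$ be the solution of
\begin{equation}\label{eq:R}
tR\ln R=\ln n,
\end{equation}
and for $r>0$ put
\begin{equation}\label{eq:W}
\W_g(r)=\sup_{k\geq0}\ E_k(g)\,\min\Big\{1,\frac{r^k}{nt}\Big\}.
\end{equation}
We assume that
\begin{equation}\label{eq:regime}
n\geq40\qquad\text{and}\qquad t\geq4n^{-1/4}.
\end{equation}
The second condition is equivalent to $R\leq n^{1/4}$ and to $tR\geq4$. Both conditions hold for every fixed $t>0$ once $n$ is large.

\begin{theorem}[Precision limit for nonlinear averages]\label{thm:main}
There is an absolute constant $C$ such that, under Eq.~\eqref{eq:regime} and for every continuous $g$,
\begin{equation}\label{eq:main}
\frac1{360}\,\W_g(R/80)\ \leq\ \sqrt{\mse(g;n,t)}\ \leq\ C\,\W_g(10^5R).
\end{equation}
Moreover, let $0<\varepsilon\leq1$ and $c\geq1$. There is a protocol, independent of $g$, that is $(\varepsilon,n^{-8})$-differentially private when the nodes share pairwise secret keys and at least $n/c$ of them are honest (Definition~\ref{def:dp}). When everyone is honest, its transcript gives, for each $g$, an estimate of $q_g$ with root-mean-squared error at most $C(1+t\sqrt c/\varepsilon)\,\W_g(10^5R)$.
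\end{theorem}

Informally, the linear part of $g$ can be measured to precision $1/(nt)$, and each further degree costs a factor of order $R$. At fixed $t$, we have $R\sim\ell/t$, where
\begin{equation}
\ell=\frac{\ln n}{\ln\ln n}.
\end{equation}
If $g$ extends to an entire function, let $\rho(g)$ be its order. This is the infimum of the numbers $s>0$ for which $|g(z)|=O(e^{|z|^s})$ on the complex plane. Otherwise, let $\rho(g)=\infty$. We use $2/0=\infty$ and $2/\infty=0$.

\begin{corollary}[Scaling at fixed sensing time]\label{cor:fixed}
Fix $t>0$ and a nonconstant continuous $g$. As $n\to\infty$, the following hold, with implied constants depending on $g$ and $t$.
\begin{enumerate}
\item \textbf{Rigidity.} $\mse=O(1/n^2)$ if and only if $g$ is affine. Otherwise, $\mse=\Omega(\ell^2/n^2)$.
\item \textbf{Polynomials.} If $g$ is a polynomial of degree $d$, then $\mse=\Theta(\ell^{2d-2}/n^2)$. The optimal mean-squared error for the empirical variance of the fields is $\Theta(\ell^2/n^2)$.
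\item \textbf{Exponent.} $\alpha(g)=\min\{2,2/\rho(g)\}$.
\item \textbf{Mean magnitude.} If $g(x)=|x|$, then $\mse=\Theta(\ell^{-2})$.
\end{enumerate}
For fixed $\varepsilon$ and $c$, the private protocol of Theorem~\ref{thm:main} attains the rates in items 2--4.
\end{corollary}

Thus, among the averages $q_g$, the three criteria of Ref.~\cite{spencer2026} can be met exactly only for affine $g$. They can be met up to a factor $n^{o(1)}$ in the error precisely when $\rho(g)\leq1$. The next result says when entanglement is responsible for the rate; see Table~\ref{tab:summary}.

\begin{theorem}[Unentangled sensors]\label{thm:unent}
For fixed $t>0$ and nonconstant continuous $g$, we have $\alpha_{\mathrm{unent}}(g)=\min\{1,2/\rho(g)\}$. Hence $\alpha(g)>\alpha_{\mathrm{unent}}(g)$ if and only if $\rho(g)<2$.
\end{theorem}

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|c|}
\hline
Function $g$ & Example & $\mse=O(1/n^2)$? & $\alpha(g)$ & $\alpha_{\mathrm{unent}}(g)$\\
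\hline
Affine, nonconstant & $x$ & Yes & $2$ & $1$\\
Nonaffine, $\rho\leq1$ & $x^2$, $\cos x$ & No & $2$ & $1$\\
$1<\rho<2$ & $\sum_k x^k/(k!)^{2/3}$ & No & $2/\rho$ & $1$\\
$2\leq\rho<\infty$ & $e^{-x^2}$, $e^{-x^4}$ & No & $2/\rho$ & $2/\rho$\\
$\rho=\infty$ & $\tanh x$, $|x|$ & No & $0$ & $0$\\
\hline
\end{tabular}
\caption{Optimal scaling in $n$ at fixed sensing time. Exponent $2$ corresponds to the Heisenberg limit and exponent $1$ to the standard quantum limit. The private protocol attains $\alpha(g)$ in every row.}
\label{tab:summary}
\end{table}

Finally, Theorem~\ref{thm:main} is uniform in $t$. For polynomials, it therefore tells us how long a large network must sense before the scaling of Ref.~\cite{qian2019} becomes attainable.

\begin{corollary}[Time needed for the Heisenberg limit]\label{cor:time}
Fix a polynomial $g$ of degree $d\geq2$, and let $t=t(n)\geq1$. With no privacy requirement, $\mse=\Theta(R^{2d-2}/(nt)^2)$, with implied constants depending only on $g$. In particular, $\mse=O(1/(nt)^2)$ if and only if $t=\Omega(\ln n)$.
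\end{corollary}

\section{Preliminaries}\label{sec:prelims}
This section describes the network, the facts we need from approximation theory, and the privacy model.

\subsection{Entangled sensor network}\label{subsec:network}
As in Refs.~\cite{eldredge2018,spencer2026}, the $n$ sensor qubits evolve for a time at most $t$ under
\begin{equation}
H(\tau)=H_c(\tau)+\frac12\sum_{i=1}^n\theta_i\sigma_i^z .
\end{equation}
The control $H_c$ does not depend on $\bth$. It may act jointly on all sensors and on any number of ancillas, and it may include instantaneous gates. A \emph{protocol} consists of an initial state, a control, a final POVM, and an estimator $Q$. Randomness and intermediate measurements with feedback are included, since they can be purified with ancillas. A protocol is \emph{unentangled} if each sensor, together with its own ancillas, is prepared and controlled independently of the others. Its final measurement may still be joint.

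Although we require accuracy only on $[-1,1]^n$, a protocol defines an outcome distribution for every $\bth\in\RR^n$. The only property of this distribution that our lower bound uses is the following standard one.

\begin{lemma}[Band limitation]\label{lem:band}
Let $\varphi$ be a complex measurable function of the outcome with $|\varphi|\leq1$. Then $F(\bth)=\EE_{\bth}[\varphi]$ extends to an entire function on $\mathbb{C}^n$ with $|F(z)|\leq\exp(t\sum_i|\im z_i|)$.
\end{lemma}

\begin{proof}
Replace $\bth$ by $z\in\mathbb{C}^n$ in the Schr\"odinger equation. The Dyson series in the interaction picture of $H_c$ shows that the final vector $\psi(z)$ is entire. During the evolution, $\frac{d}{d\tau}\|\psi\|^2\leq\sum_i|\im z_i|\,\|\psi\|^2$, so $\|\psi(z)\|\leq\exp(\frac t2\sum_i|\im z_i|)$. The integral $O$ of $\varphi$ against the POVM has $\|O\|\leq1$. The function $F(z)=\langle\psi(\bar z)|O|\psi(z)\rangle$ is the required extension.
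\end{proof}

We write $\mathcal{B}_t$ for the set of entire functions of one variable with $|f(z)|\leq e^{t|\im z|}$. This set is convex, and by Montel's theorem it is compact under locally uniform convergence.

For the upper bound, we use the following result of Motlagh and Wiebe~\cite{motlagh2024}. It is their theorem for the polynomial $\zeta^DF(\zeta)$, with the overall phase of the signal operator removed.

\begin{theorem}[Quantum signal processing]\label{thm:qsp}
Let $F(\zeta)=\sum_{|j|\leq D}F_j\zeta^j$ have complex coefficients and satisfy $|F|\leq1$ on the unit circle. Then there are single-qubit unitaries $V_0,\ldots,V_{2D}$ such that, for all real $x$,
\begin{equation}
\bra0V_0\prod_{j=1}^{2D}\big(e^{-ix\sigma^z/2}V_j\big)\ket0=F(e^{ix}).
\end{equation}
\end{theorem}

\subsection{Polynomial approximation}
Let $T_k$ be the Chebyshev polynomials. They satisfy $|T_k|\leq1$ on $[-1,1]$, and their recurrence gives $|T_k(z)|\leq(2|z|+1)^k$ for complex $z$. Let $P_m$ be a best uniform approximation to $g$ of degree at most $m$, and write $P_m=\sum_{k=0}^m\gamma_kT_k$. For $1\leq k\leq m$, orthogonality gives $\gamma_k=\frac2\pi\int_0^\pi(P_m-P_{k-1})(\cos s)\cos(ks)\,ds$. Therefore
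\begin{equation}\label{eq:coef}
|\gamma_k|\leq4E_{k-1}(g).
\end{equation}
We also use Bernstein's estimate $E_k(|x|)=\Theta(1/k)$~\cite{bernstein1914} and the following theorem of Varga~\cite{varga1968}.

\begin{theorem}[Order and approximation rate]\label{thm:varga}
For continuous $g:[-1,1]\to\RR$,
\begin{equation}
\limsup_{k\to\infty}\frac{k\ln k}{\ln(1/E_k(g))}=\rho(g).
\end{equation}
That is, the left side is finite exactly when $g$ extends to an entire function of finite order, and it then equals that order.
\end{theorem}

\subsection{Differential privacy with an honest fraction}
We consider one-round protocols of the following form. A source hands each node a quantum register of prescribed dimension, and each pair of nodes shares a secret random key. Each node then acts on its own register and sensor and broadcasts one classical message. The devices of honest nodes work as specified.

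\begin{definition}[Privacy with an honest fraction]\label{def:dp}
Let $S_{\mathrm{hon}}$ be a set of at least $n/c$ honest nodes. A computationally unbounded adversary controls the source and all other nodes. It sees all broadcasts and may keep quantum systems entangled with the registers. Let $\varrho_{\bth}$ be its final state. The protocol is $(\varepsilon,\delta)$-differentially private if
\begin{equation}
\operatorname{Tr}[M\varrho_{\bth}]\leq e^{\varepsilon}\operatorname{Tr}[M\varrho_{\bth'}]+\delta
\end{equation}
for every such set and adversary, every $0\leq M\leq I$, and all $\bth,\bth'\in[-1,1]^n$ that differ at one honest node.
\end{definition}

This is the usual inequality of quantum differential privacy~\cite{hirche2023}. The honest-fraction protocol of Ref.~\cite{spencer2026} assumes common randomness and a verified GHZ state. We assume pairwise keys instead, and we verify nothing.

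\section{Centralized network}\label{sec:central}
We begin with the most favorable setting for precision: a trusted curator controls all sensors jointly, and no privacy is required. A lower bound here applies to every private protocol as well.

\subsection{Reduction to a single sensor}
The first lemma converts a constant-accuracy statement about $n$ sensors into a statement of accuracy $1/n$ about one sensor.

\begin{lemma}[Single-sensor phase]\label{lem:reduction}
Suppose that a protocol has root-mean-squared error at most $\sigma/n$ for all $\bth\in[-1,1]^n$, where $\sigma>0$. Let $p=1/(10\sigma)$. Then there is an entire function $f$ with
\begin{equation}\label{eq:single}
|f(z)|\leq2e^{t|\im z|}\quad(z\in\mathbb{C}),\qquad\big|f(x)-e^{ipg(x)}\big|\leq\frac1n\quad(x\in[-1,1]).
\end{equation}
\end{lemma}

\begin{proof}
Put $\beta=1/10$, and define
\begin{equation}
F(\bth)=\EE_{\bth}\big[e^{ipnQ}\big],\qquad\Psi(\bth)=e^{-ip\sum_ig(\theta_i)}F(\bth).
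\end{equation}
On $[-1,1]^n$, we have $|\Psi-1|\leq pn\,\EE|Q-q_g|\leq\beta$. Averaging $F$ over permutations of its arguments preserves this bound and that of Lemma~\ref{lem:band}, so we may assume that $F$ and $\Psi$ are symmetric.

Fix a nonempty finite set $S\subset[-1,1]$. Let $\mathcal{U}\subset\mathbb{C}^S$ consist of the restrictions $u$ of functions $e^{-ipg}f$, with $f\in\mathcal{B}_t$, that satisfy $|u-1|\leq\beta$ on $S$. This set is convex and compact. For a probability distribution $\nu$ on $S$, define
\begin{equation}
u_\nu(x)=\EE\big[\Psi(x,\theta_2,\ldots,\theta_n)\big],\qquad\Phi(\nu)=\EE\big[\Psi(\theta_1,\ldots,\theta_n)\big],
\end{equation}
where the $\theta_i$ are drawn independently from $\nu$. The function $e^{ipg}u_\nu$ is an average of the functions $F(\,\cdot\,,\theta_2,\ldots,\theta_n)\in\mathcal{B}_t$, each multiplied by a constant of modulus one. Hence $u_\nu\in\mathcal{U}$. Also $|\Phi(\nu)-1|\leq\beta$.

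We claim that some element of $\mathcal{U}$ is nearly constant. By duality and the minimax theorem,
\begin{equation}\label{eq:minimax}
\min_{u\in\mathcal{U}}\min_{\kappa\in\mathbb{C}}\max_{x\in S}|u(x)-\kappa|=\max_{\lambda}\min_{u\in\mathcal{U}}\ \re\sum_{x\in S}\lambda(x)u(x),
\end{equation}
where $\lambda\in\mathbb{C}^S$ ranges over vectors with $\sum_x\lambda(x)=0$ and $\sum_x|\lambda(x)|\leq1$. Fix such a $\lambda=\lambda_1+i\lambda_2$, with $\lambda_1,\lambda_2$ real, and choose a probability distribution $\nu_0\geq|\lambda|$. For $s\in[-\frac12,\frac12]^2$, the vector $\nu_s=\nu_0+s_1\lambda_1+s_2\lambda_2$ is a probability distribution. By the symmetry of $\Psi$,
\begin{equation}
\frac{\partial}{\partial s_j}\Phi(\nu_s)=n\sum_x\lambda_j(x)u_{\nu_s}(x),\qquad j=1,2.
\end{equation}
Integrate over the square, and let $\bar u=\int u_{\nu_s}\,ds\in\mathcal{U}$. Any two values of $\Phi$ differ by at most $2\beta$, so $|\sum_x\lambda_j(x)\bar u(x)|\leq2\beta/n$ for $j=1,2$. The quantity in Eq.~\eqref{eq:minimax} is therefore at most $4\beta/n$.

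We have found $f_0\in\mathcal{B}_t$ and $\kappa\in\mathbb{C}$ with $|f_0-\kappa e^{ipg}|\leq4\beta/n$ on $S$ and $|\kappa-1|\leq5\beta=1/2$. For each finite $S$, such pairs $(f_0,\kappa)$ form a nonempty closed subset of a fixed compact set. These subsets have the finite intersection property, so one pair works on all of $[-1,1]$. Take $f=f_0/\kappa$.
\end{proof}

\subsection{Band-limited phases are nearly polynomial}
An entire function of exponential type with modulus exactly one on an interval has no zeros, so its phase is affine. The next lemma is a quantitative form of this fact.

\begin{lemma}[Rigidity]\label{lem:rigid}
Assume Eq.~\eqref{eq:regime}, and let $f$ satisfy Eq.~\eqref{eq:single} for some $p>0$. Then
\begin{equation}\label{eq:rigid}
p\,E_k(g)\leq34\,t\,(R/40)^{-k}+\frac2n
\end{equation}
holds for $k=0$. If $R\geq80$, it holds for every $k\geq0$.
\end{lemma}

\begin{proof}
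On $[-1,1]$, we have $|f|\geq1-1/n$, so $f$ has a continuous argument $\vartheta$ there. The continuous function $\vartheta-pg$ stays within $\arcsin(1/n)\leq2/n$ of $2\pi\mathbb{Z}$, and hence within $2/n$ of a single constant. Thus
\begin{equation}\label{eq:arg}
p\,E_k(g)\leq E_k(\vartheta)+2/n .
\end{equation}
Cauchy's estimate on circles of radius $1/t$ gives $|f'|\leq2et$ on the real line. It follows that $|\vartheta'|\leq6t$ and $E_0(\vartheta)\leq6t$, which settles $k=0$.

Now let $R\geq80$. The entire function $G(z)=f(z)\overline{f(\bar z)}-1$ satisfies $|G|\leq3/n$ on $[-1,1]$ and $|G(z)|\leq5e^{2t|\im z|}$ everywhere. For $s\geq1$, put
\begin{equation}
M(s)=\max_{|w|=s}\Big|G\Big(\frac{w+w^{-1}}2\Big)\Big|.
\end{equation}
Then $M(1)\leq3/n$ and $M(s)\leq5e^{ts}$. Apply Hadamard's three-circle theorem with radii $1$, $s$, and $es$, where $s=R/10$:
\begin{align}
(1+\ln s)\ln M(s)&\leq\ln\frac3n+(\ln s)(\ln5+ets)\\
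&\leq\ln\frac3n+\Big(\frac{\ln5}4+\frac e{10}\Big)\ln n<0 .
\end{align}
The second line uses $\ln R\leq\frac14\ln n$, Eq.~\eqref{eq:R}, and $n\geq40$. By the maximum principle, $|G|<1$ on the filled ellipse with semiaxes $(s\pm1/s)/2$. Since $G=-1$ at any zero of $f$, the function $f$ has no zeros there. In particular, it has none on the disc $|z|\leq b$, where $b=R/40\geq2$.

On this disc, write $\log f(z)=\sum_jv_jz^j$. The real part of $\log f$ is at most $\ln2+tb$, and at the origin it is at least $\ln(1-1/n)$. The Borel--Carath\'eodory coefficient bound gives, for $j\geq1$,
\begin{equation}
|v_j|\leq2\big(\ln2+tb-\ln(1-1/n)\big)b^{-j}\leq2(0.72+tb)\,b^{-j}\leq17\,t\,b^{1-j},
\end{equation}
where the last step uses $tb=tR/40\geq1/10$. On $[-1,1]$, the function $\vartheta$ equals $\im\log f$ up to a constant. Hence $E_k(\vartheta)\leq\sum_{j>k}|v_j|\leq34\,t\,b^{-k}$, and Eq.~\eqref{eq:arg} completes the proof.
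\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Suppose that a protocol has worst-case root-mean-squared error at most $\sigma/n$, with $\sigma>0$. Lemmas~\ref{lem:reduction} and~\ref{lem:rigid} give
\begin{equation}
\frac\sigma n\geq\frac{E_k(g)}{10\,\big[34\,nt\,(R/40)^{-k}+2\big]}\geq\frac1{360}\,E_k(g)\min\Big\{1,\frac{(R/80)^k}{nt}\Big\}.
\end{equation}
If $R\geq80$, this holds for every $k$. If $R<80$, it holds for $k=0$, and that term attains the supremum defining $\W_g(R/80)$.
\end{proof}

\section{Decentralized network}\label{sec:decentral}
We now remove the curator and require privacy. To motivate the construction, consider linearizing $g(x)=x^2$ around independent preliminary estimates $\hat\theta_i$. The neglected term is $\sum_i(\theta_i-\hat\theta_i)^2$, a sum of $n$ independent errors that do not shrink with $n$ at fixed $t$. Its fluctuations are on the scale of the standard quantum limit. Our protocol avoids such terms because it never estimates an individual field.

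\subsection{Nonlinear phases from a single sensor}
A single sensor can apply a polynomial phase with very high accuracy, provided that the polynomial is not too large on a big disc. The proof combines a windowed Taylor series, as in Ref.~\cite{gilyen2019}, with the cubic map of oblivious amplitude amplification~\cite{berry2014}.

\begin{lemma}[Nonlinear phase gate]\label{lem:gate}
Let $N\geq4$ be an integer and let $L\geq44$. Let $\phi$ be a real polynomial with $|\phi(z)|\leq N/2$ for complex $|z|\leq2L$. There is a sequence of $198N$ free evolutions of one sensor, each of duration $1/L$, interleaved with single-qubit gates independent of $\theta$, whose product $U_\phi(\theta)$ satisfies
\begin{equation}
\big\|U_\phi(\theta)\ket0-e^{i\phi(\theta)}\ket0\big\|^2\leq28\,(2/L)^N,\qquad\theta\in[-1,1].
\end{equation}
\end{lemma}

\begin{proof}
The Taylor coefficients of $\arcsin u$ are nonnegative and sum to $\pi/2$. Hence $h(u)=\exp(i\phi(L\arcsin u))$ is analytic and bounded by $e^{N/2}$ for $|u|<1$. Its Taylor coefficients are bounded by $e^{N/2}$, and $|h(u)|=1$ for real $u$. Let $A$ be its Taylor polynomial of degree $N-1$. Then
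\begin{equation}
|A(u)-h(u)|\leq2(\sqrt e\,|u|)^N\leq1\quad(|u|\leq\tfrac12),\qquad|A(u)|\leq Ne^{N/2}\leq e^N\quad(|u|\leq1).
\end{equation}
For $u\in[-1,1]$, define the window
\begin{equation}
w(u)=\sum_{j<N}\binom{16N}{j}u^{2j}(1-u^2)^{16N-j}.
\end{equation}
This is the probability of fewer than $N$ successes in $16N$ trials with success probability $u^2$. For $|u|\geq1/2$, the expected number of successes is at least $4N$, so the Chernoff bound gives $w(u)\leq e^{-9N/8}$. For $|u|\leq1/L$, a union bound gives $1-w(u)\leq(16eu^2)^N\leq L^{-N}$.

The polynomial $B=wA$ therefore has degree at most $33N$ and satisfies
\begin{equation}
|B(u)|\leq2\quad(u\in[-1,1]),\qquad|B(u)-h(u)|\leq3(2/L)^N\quad(u\in[-1/L,1/L]).
\end{equation}
On the disc $|\zeta|\leq2$, the map $\zeta\mapsto\frac12\zeta(3-|\zeta|^2)$ has modulus at most one and is $\frac92$-Lipschitz. It also fixes the unit circle pointwise. For real $u$, the function $\tilde B=\frac12B(3-|B|^2)$ is thus a polynomial of degree at most $99N$. It is bounded by one on $[-1,1]$ and lies within $14(2/L)^N$ of $h$ on $[-1/L,1/L]$.

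Substitute $u=\sin(\theta/L)$. This makes $\tilde B$ a Laurent polynomial in $e^{i\theta/L}$ of degree at most $99N$, bounded by one on the unit circle. Theorem~\ref{thm:qsp} gives a sequence with $\bra0U_\phi(\theta)\ket0=\tilde B(u)$. For $\theta\in[-1,1]$, we have $|u|\leq1/L$ and $h(u)=e^{i\phi(\theta)}$. The squared distance in the statement equals $2-2\re(\bar h\tilde B)$, which is at most $2|\tilde B-h|$.
\end{proof}

\subsection{Moment protocol with an honest fraction}
The protocol estimates the Chebyshev moments $\mu_k=\frac1n\sum_iT_k(\theta_i)$ for $k=1,\ldots,m$. Its parameters are
\begin{gather}
N=\lceil20tR\rceil,\qquad L=4200R,\qquad r=10L,\qquad m=\Big\lceil\frac{\ln(nt)}{\ln r}\Big\rceil,\\
\omega=\frac{\pi}{2n},\qquad D_k=1+\Big\lfloor\frac{10tR}{\omega r^k}\Big\rfloor,\qquad b_k=\frac{2^{k+1}}{\varepsilon},\qquad n_{\mathrm h}=\lceil n/c\rceil .
\end{gather}
Note that $r^{m-1}<nt\leq r^m$. Each node holds registers of dimensions $D_1,\ldots,D_m$, which is $O(\ln^2(nt))$ qubits in total. For a basis state $a=(a_1,\ldots,a_m)$ with $0\leq a_k<D_k$, define
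\begin{equation}
\phi_a(x)=\omega\sum_{k=1}^ma_kT_k(x).
\end{equation}
For $|z|\leq2L$, we have $|T_k(z)|\leq(r/2)^k$, so $|\phi_a(z)|\leq10tR\sum_k2^{-k}\leq N/2$. Lemma~\ref{lem:gate} therefore applies to every $\phi_a$. All of the resulting sequences have the same schedule of free evolutions, of total duration $198N/L\leq t$. A node can run them in superposition by controlling the gates on $a$.

Messages take values in the circle $\TT=\RR/4n\mathbb{Z}$. The \emph{phase measurement} of a $D$-level register is the POVM $\ket{e_y}\bra{e_y}\,dy/(4n)$ on $\TT$, where $\ket{e_y}=\sum_{j=0}^{D-1}e^{i\omega jy}\ket j$. The probe uses the sine amplitudes of optimal phase estimation~\cite{buzek1999}.

\begin{protocol}[Private moment protocol]\label{prot:moment}\leavevmode
\begin{enumerate}
\item For each $k\leq m$, the source distributes the state $\sum_{j=0}^{D_k-1}\psi_k(j)\ket j^{\otimes n}$, where
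\begin{equation}
\psi_k(j)=\sqrt{\frac2{D_k+1}}\,\sin\frac{\pi(j+1)}{D_k+1}.
\end{equation}
\item Node $i$ prepares its sensor in $\ket0$ and applies $\sum_a\ket a\bra a\otimes U_{\phi_a}(\theta_i)$.
\item Node $i$ makes the phase measurement on each register and obtains $y_i\in\TT^m$.
\item Node $i$ draws $\xi_i\in\RR^m$ with independent coordinates. Each $\xi_{ik}$ is the difference of two independent gamma variables of shape $1/n_{\mathrm h}$ and scale $b_k$.
\item Let $K_{ij}=-K_{ji}$ be the uniform key in $\TT^m$ shared by nodes $i$ and $j$. Node $i$ broadcasts $y_i+\xi_i+\sum_{j\neq i}K_{ij}\in\TT^m$.
\item Anyone can add the broadcasts, represent coordinate $k$ of the sum in $[-2n,2n)$, divide by $n$, and clip to $[-1,1]$. The result is $\hat\mu_k$.
\end{enumerate}
\end{protocol}

\begin{theorem}[Performance of the moment protocol]\label{thm:protocol}
Assume Eq.~\eqref{eq:regime}, $0<\varepsilon\leq1$, and $c\geq1$.
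\begin{enumerate}
\item \textbf{Correctness.} If the source and all nodes are honest, then for all $\bth\in[-1,1]^n$ and $1\leq k\leq m$,
\begin{equation}\label{eq:moment}
\sqrt{\EE[(\hat\mu_k-\mu_k)^2]}\leq C_0\Big(1+\frac{t\sqrt c}{\varepsilon}\Big)\frac{r^{k-1}}{nt},
\end{equation}
where $C_0$ is an absolute constant. If the noise $\xi_i$ is omitted, the term $t\sqrt c/\varepsilon$ can be dropped.
\item \textbf{Privacy.} With the noise included, the protocol is $(\varepsilon,n^{-8})$-differentially private in the sense of Definition~\ref{def:dp}.
\end{enumerate}
\end{theorem}

\begin{proof}
We compare with an \emph{ideal} protocol, in which step 2 maps $\ket a\ket0$ exactly to $e^{i\phi_a(\theta_i)}\ket a\ket0$. The real and ideal isometries are both block diagonal in $a$. By Lemma~\ref{lem:gate} and the identity $R^{tR}=n$, their distance $\eta$ in operator norm satisfies
\begin{equation}
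\eta^2\leq28\,(2100R)^{-20tR}=28\,n^{-20}\,2100^{-20tR}\leq n^{-20}(1+t)^{-20}.
\end{equation}
Whatever state the source prepares, replacing the real isometry by the ideal one at every honest node changes each probability by at most $n\eta$.

We first prove correctness. In the ideal protocol, the joint density of $(y_{1k},\ldots,y_{nk})$ with respect to the uniform distribution on $\TT^n$ is
\begin{equation}
\Big|\sum_j\psi_k(j)e^{-i\omega j\Delta_k}\Big|^2,\qquad\Delta_k=\sum_iy_{ik}-n\mu_k\in\TT .
\end{equation}
Hence $\EE[\cos\omega\Delta_k]=\sum_j\psi_k(j)\psi_k(j+1)=\cos\frac{\pi}{D_k+1}$. Write $|\cdot|_{\TT}$ for the distance to $0$ in $\TT$. Since $1-\cos x\geq2x^2/\pi^2$ for $|x|\leq\pi$,
\begin{equation}
\sqrt{\EE|\Delta_k|_{\TT}^2}\leq\frac{\pi^2}{2\omega D_k}\leq\frac{5r^k}{10tR}=21000\,\frac{r^{k-1}}t .
\end{equation}
The keys cancel in the sum of the broadcasts. The total noise $\sum_i\xi_{ik}$ has mean zero and variance $2b_k^2n/n_{\mathrm h}\leq2cb_k^2$, and $b_k\leq4r^{k-1}/\varepsilon$.

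Let $d_k=|\Delta_k+\sum_i\xi_{ik}|_{\TT}$. If $d_k<n$, there is no wraparound in step 6, and $|\hat\mu_k-\mu_k|\leq d_k/n$. Otherwise, $|\hat\mu_k-\mu_k|\leq2\leq2d_k/n$. Minkowski's inequality now gives Eq.~\eqref{eq:moment} for the ideal protocol. Passing to the real protocol adds at most $4n\eta\leq1/(nt)^2$ to the mean-squared error.

We next prove privacy. Write $\mathbf T(x)=(T_1(x),\ldots,T_m(x))$. The phase measurement is covariant: applying the ideal phase and then measuring is the same POVM as measuring first and then adding $\mathbf T(\theta_i)$ to the outcome. In the ideal protocol, we may therefore write $y_i=y_i^0+\mathbf T(\theta_i)$ for each honest node. The joint state of the outcomes $y_i^0$ and the adversary's systems does not depend on the honest fields.

The keys shared between honest nodes add to the honest broadcasts a tuple that is uniform among tuples with sum zero. Once the keys known to the adversary are subtracted, these broadcasts are uniform subject to having the sum
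\begin{equation}
\sum_{i\in S_{\mathrm{hon}}}y_i^0+Z,\qquad Z=\sum_{i\in S_{\mathrm{hon}}}\big(\mathbf T(\theta_i)+\xi_i\big).
\end{equation}
The adversary's state is thus obtained from $Z$ by a channel that does not depend on the honest fields.

A sum of $n_{\mathrm h}$ of the variables $\xi_{ik}$ is a difference of two independent exponential variables, so it is Laplace distributed with scale $b_k$. Any further honest shares add independent noise. Changing one honest field shifts each coordinate of $Z$ by at most $2$. This changes the density of $Z$ by a factor of at most $\exp(\sum_k2/b_k)\leq e^\varepsilon$, so the ideal protocol is $(\varepsilon,0)$-differentially private. The real protocol then satisfies Definition~\ref{def:dp} with $\delta=(1+e^\varepsilon)n\eta\leq n^{-8}$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main}]
Given $g$, take $P_m=\sum_{k=0}^m\gamma_kT_k$ as in Eq.~\eqref{eq:coef} and output
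\begin{equation}
Q=\gamma_0+\sum_{k=1}^m\gamma_k\hat\mu_k .
\end{equation}
This is post-processing, so it can be done for any number of functions $g$ with no further loss of privacy. By Eqs.~\eqref{eq:coef} and~\eqref{eq:moment} and Minkowski's inequality,
\begin{equation}\label{eq:sum}
\sqrt{\EE[(Q-q_g)^2]}\leq E_m(g)+4C_0\Big(1+\frac{t\sqrt c}\varepsilon\Big)\sum_{j=0}^{m-1}E_j(g)\frac{r^j}{nt}.
\end{equation}
Put $W=\W_g(2r)$. Since $r^m\geq nt$, we have $E_m(g)\leq W$. If $(2r)^j\leq nt$, term $j$ of the sum is at most $2^{-j}W$. For the other terms, we use $E_j(g)\leq W$ and $\sum_{j<m}r^j\leq2nt$. The sum is therefore at most $4W$. As $2r\leq10^5R$, this proves the bound for the private protocol. Omitting the noise gives the upper bound in Eq.~\eqref{eq:main}.
\end{proof}

\section{Scaling laws}\label{sec:scaling}
It remains to evaluate $\W_g$. In this section, $r$ denotes either $R/80$ or $10^5R$. At fixed $t$, both are $\Theta(\ell)$.

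\begin{proof}[Proof of Corollary~\ref{cor:fixed}]
If $g$ is a polynomial of degree $d$, then $E_{d-1}(g)>0$ and $E_k(g)=0$ for $k\geq d$. Hence $\W_g(r)=\Theta(\ell^{d-1}/n)$. If $g$ is not affine, then $E_1(g)>0$, so $\W_g(r)=\Omega(\ell/n)$. This proves item 1 and the first part of item 2.

The empirical variance is $(1+\mu_2)/2-\mu_1^2$. Substituting $\hat\mu_1$ and $\hat\mu_2$ estimates it with root-mean-squared error $O(\ell/n)$. Conversely, follow any protocol for the variance by an estimate of $\mu_1$ with error $O(1/n)$, clipped to $[-1,1]$. Together they estimate the mean of $\theta_i^2$ in time $2t$, with error larger by at most $O(1/n)$. The lower bound $\Omega(\ell/n)$ for $g(x)=x^2$ therefore applies to the variance.

For item 3, first let $0<a<\min\{1,1/\rho(g)\}$. Theorem~\ref{thm:varga} gives $E_k(g)\leq C_gk^{-ak}$ for all $k$, with $0^0=1$. Using $\min\{1,x\}\leq x^a$ and $(r/k)^k\leq e^r$, we find
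\begin{equation}
\W_g(r)\leq C_g(nt)^{-a}\sup_k(r/k)^{ak}\leq C_g(nt)^{-a}e^{r}=n^{-a+o(1)}.
\end{equation}
Thus $\alpha(g)\geq\min\{2,2/\rho(g)\}$, an inequality that is trivial when $\rho(g)=\infty$.

Conversely, suppose that $\mse=O(n^{-2a})$ for some $a>0$. The term $k=0$ of $\W_g$ shows that $a\leq1$. Fix $0<s<1$, and for large $k$ take $n=\lfloor k^{sk}\rfloor$. Then $R\sim sk/t$, so $(R/80)^k=k^{(1-o(1))k}\geq nt$. Theorem~\ref{thm:main} gives
\begin{equation}
E_k(g)\leq360\sqrt{\mse(g;n,t)}=O(k^{-ask}).
\end{equation}
By Theorem~\ref{thm:varga}, $\rho(g)\leq1/(as)$. Letting $s\to1$ gives $a\leq1/\rho(g)$, which proves item 3.

For item 4, let $k_0=\lceil\ln(nt)/\ln r\rceil\sim\ell$. Since $E_k(|x|)=\Theta(1/k)$, the term $k=k_0$ of $\W_g(r)$ is $\Omega(1/\ell)$, and all terms with $k\geq k_0/2$ are $O(1/\ell)$. The terms with $k<k_0/2$ are at most $n^{-1/2+o(1)}$.

For fixed $t$, $\varepsilon$, and $c$, the factor $1+t\sqrt c/\varepsilon$ is a constant. Every upper bound above therefore holds for the private protocol.
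\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:time}]
For $t\geq1$, Eq.~\eqref{eq:R} gives $R\leq\max\{e,\ln n\}$. For large $n$, Eq.~\eqref{eq:regime} holds and $(10^5R)^{d-1}\leq nt$. Then $\W_g(r)=\max_{k<d}E_k(g)r^k/(nt)=\Theta(R^{d-1}/(nt))$. Finally, Eq.~\eqref{eq:R} shows that $R=O(1)$ exactly when $t=\Omega(\ln n)$.
\end{proof}

\section{Discussion}\label{sec:discussion}
We have determined how the precision of a large sensor network depends on the average that it is asked to measure. At fixed sensing time, exact Heisenberg scaling is special to affine functions. The Heisenberg exponent survives for entire functions of order at most one, and entanglement stops improving the exponent at order two. These limits come from sensing itself. Under the honest-fraction assumptions of Definition~\ref{def:dp}, one differentially private release attains the optimal exponent for every continuous $g$.

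The lower bound is not visible in the local precision formula of Ref.~\cite{qian2019}, which involves only the gradient of the target. It appears because each field remains uncertain on a fixed scale, however large the network becomes. Only Lemma~\ref{lem:band} uses the form of the Hamiltonian, so the bound also holds for any sensors whose generators have spectral width at most one.

Our results have several limitations. They concern worst-case fields and a hard limit on sensing time, and the upper bounds assume noiseless control. We have not optimized the constants, which are large. The two sides of Eq.~\eqref{eq:main} use different multiples of $R$. They determine the exponent for every continuous $g$ and the order of the error in the cases stated, but for a general $g$ they may differ by more than a constant factor.

Three questions seem natural. The first is the leading constant for the variance. The second is the corresponding classification for functions that couple many different sensors. The third is whether a similar rigidity holds for bosonic sensors when only the mean energy is bounded, since Lemma~\ref{lem:band} then fails.

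\appendix
\section{Unentangled sensors attain the optimal exponent when $\rho\geq2$}\label{app:unentangled}
In this appendix, we prove Theorem~\ref{thm:unent}. The protocol needs only short Ramsey experiments on each sensor.

\begin{proof}[Proof of Theorem~\ref{thm:unent}]
We first bound the exponent from above. Corollary~\ref{cor:fixed} gives $\alpha_{\mathrm{unent}}(g)\leq\alpha(g)\leq2/\rho(g)$. The bound $\alpha_{\mathrm{unent}}(g)\leq1$ is the standard quantum limit, whose proof we recall. Since $g$ is nonconstant, subdividing $[-1,1]$ gives points $x,x'$ with $|x-x'|\leq2/(t\sqrt n)$ and $|g(x)-g(x')|=\Omega(1/\sqrt n)$. The purified final states of one sensor under the fields $x$ and $x'$ are at distance at most $t|x-x'|/2$, so their overlap is at least $1-1/(2n)$. The product states for $\bth=(x,\ldots,x)$ and $\bth'=(x',\ldots,x')$ then have overlap at least $1/2$. Every test between them errs with constant probability on one of the two inputs, so the worst-case mean-squared error is $\Omega(1/n)$.

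For the matching protocol, we may assume $\rho(g)<\infty$. Fix $0<a<\min\{1/2,1/\rho(g)\}$. By the formula for the order of an entire function in terms of its Taylor coefficients, $g(z)=\sum_kg_kz^k$ with $|g_k|\leq C_gk^{-ak}$. Let $m=\lceil\ell\rceil$ and $L=(m+1)/t$. For large $n$, we have $L\geq1$, $L^m=n^{1+o(1)}$, and $e^{O(m)}=n^{o(1)}$. Hence, for $0\leq k\leq m$ and $s\in\{1/2,1\}$,
\begin{equation}\label{eq:taylor}
|g_k|L^{sk}\leq C_g(L/k)^{ak}L^{(s-a)k}\leq C_ge^LL^{(s-a)m}=n^{s-a+o(1)}.
\end{equation}

Consider one sensor with field $\theta$, and put $u=\sin(\theta/L)$, so that $|u|\leq1/L$. Preparing $\ket+$, evolving for time $2/L$, and measuring $\sigma^x$ gives a bit that equals one with probability $u^2$. Repeat this to obtain bits $B_1,\ldots,B_{\lfloor m/2\rfloor}$. One more experiment, of duration $1/L$ and ending with a $\sigma^y$ measurement, gives $X\in\{\pm1\}$ with mean $u$. The total time is at most $t$. For $0\leq j\leq m$, let
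\begin{equation}
Y_j=X^{j\bmod2}\prod_{l=1}^{\lfloor j/2\rfloor}B_l .
\end{equation}
Then $\EE[Y_j]=u^j$ and $\sqrt{\EE[Y_j^2]}=|u|^{\lfloor j/2\rfloor}\leq L^{(1-j)/2}$.

Write $(\arcsin u)^k=\sum_{j\geq k}c_{kj}u^j$. The coefficients satisfy $c_{kj}\geq0$ and $\sum_jc_{kj}=(\pi/2)^k$. Since $\theta=L\arcsin u$, we let the sensor report
\begin{equation}
Y=\sum_{k=0}^mg_kL^k\sum_{j=k}^mc_{kj}Y_j .
\end{equation}
By Eq.~\eqref{eq:taylor}, uniformly in $\theta\in[-1,1]$,
\begin{align}
|\EE[Y]-g(\theta)|&\leq\sum_{k>m}|g_k|+L^{-m}\sum_{k=0}^m|g_k|\Big(\frac{\pi L}2\Big)^k\leq n^{-a+o(1)},\\
\sqrt{\EE[Y^2]}&\leq\sqrt L\sum_{k=0}^m|g_k|\Big(\frac\pi2\Big)^kL^{k/2}\leq n^{1/2-a+o(1)}.
\end{align}
The average of the $n$ independent reports therefore has mean-squared error at most $n^{-2a+o(1)}$. Letting $a$ increase to $\min\{1/2,1/\rho(g)\}$ completes the proof.
\end{proof}

\end{document}
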